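\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rfut}{R_{\mathrm{future}}}
\newcommand{\Rloo}{\widehat R_{\mathrm{loo}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{\bfseries Exchangeable Training Samples under Regime Switching:\\ Two Regimes versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

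\begin{document}
\maketitle

\begin{abstract}
Generalization bounds under regime switching carry a penalty because training and deployment days differ in regime composition. We ask whether $m$ training days can be chosen, without looking at the data, so that the deployment day is exchangeable with them. For two hidden regimes they can: keep $m$ slots and let each new day overwrite a random one. Exchangeability is then exact for every stationary regime process, with no Markov or mixing assumption, and we characterize all designs with this property. If only $n$ past days are available, the optimal worst-case distance from exchangeability is $(1-1/m)^n$, up to a factor $O(n/m)$. For $k\ge3$ regimes no design is exact, and for each fixed $m$ the optimal distance has order $\min\{1,\ln k/\ln n\}$. Accuracy $\varepsilon$ therefore takes about $m\ln(1/\varepsilon)$ days of history with two regimes and $k^{\Theta(1/\varepsilon)}$ days with three or more. Random overwriting still preserves worst-case leave-one-out guarantees up to a factor $k$, and this factor is sharp for every $k\ge3$.
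\end{abstract}

\section{Introduction}

Cross-validation, conformal prediction and many error bounds rest on one symmetry: the point on which a model is deployed could equally well have been any of its training points. Regime switching breaks this symmetry. The deployment day comes last, so it is the first to meet a new regime.

\citet{poudel2026} studies this effect for a hidden Markov chain with a calm state and a crisis state. If the training crisis fraction is $\pi$ and a crisis arrives with probability $p_{01}$, then future risk differs from training risk by $(p_{01}-\pi)(R_1-R_0)$, where $R_0,R_1$ are the risks in the two regimes. That paper treats $\pi$ as a design parameter, observes that the penalty vanishes at $\pi=p_{01}$, and reports that historical windows are too short to locate this value.

This suggests a different use of the freedom to design the training sample. \emph{Can the training days be chosen so that they match the deployment day in law, with no knowledge of the regimes or their dynamics? And is the restriction to two regimes only a convenience?} We measure mismatch by the total variation distance from exchangeability. Equivalently, it is the largest bias of leave-one-out validation over all learning rules and all losses in $[0,1]$. Let $D_k(m,n)$ be its minimax value for $k$ regimes, $m$ training days and a history of $n$ days.

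With two regimes the mismatch can be removed. A buffer in which each new day overwrites a random slot is exactly exchangeable with the next day, and every other exact design uses stochastically older data (Theorem~\ref{thm:exact}). With finite history, Theorem~\ref{thm:two} gives
\[
 \frac{m}{60n}\Bigl(1-\frac1m\Bigr)^n\ \le\ D_2(m,n)\ \le\ e\Bigl(1-\frac1m\Bigr)^n .
\]
A third regime changes the decay from exponential to logarithmic. For fixed $m$, Theorem~\ref{thm:three} gives
\[
 D_k(m,n)\ \asymp\ \min\Bigl\{1,\frac{\ln k}{\ln n}\Bigr\}\qquad\text{uniformly in }k\ge3 ,
\]
and the lower bound already holds for Markov chains. Finally, Theorem~\ref{thm:factor} finds the exact factor by which random overwriting can inflate a leave-one-out guarantee. For $k=1,2,3,4,\dots$ regimes it is $1,1,3,4,\dots$.

\section{Related Study}

\subsection{Validation under dependent data}

The bounds of \citet{poudel2026} use the blocking method of \citet{yu1994} and weaken as regimes become more persistent. Coverage guarantees based on mixing do the same \citep{oliveira2024}. For a pretrained score and $m$ consecutive calibration points, \citet{barber2025} bound the loss of conformal coverage by $\min_\tau\{\tau/(m+1)+2\beta(\tau)\}$ and show that this is sharp over stationary $\beta$-mixing processes. \citet{jiang2026} treat the jackknife by leaving out a window, under stability conditions. These works allow more general dependence than we do, but mixing bounds do not tend to zero when regimes last as long as the window. Our bounds are uniform in the persistence.

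\citet{nettasinghe2023} obtain exact conformal validity for hidden Markov models by permuting blocks. They need the Markov property, and the states must be observed during calibration. We need neither. Feedback on the nominal level gives long-run coverage for arbitrary sequences \citep{gibbs2021}. It controls one chosen error frequency, whereas exchangeability applies to all statistics at once.

\subsection{Forgetting and calibration}

Random overwriting is a known way of maintaining an exponentially time-biased sample \citep{aggarwal2006}. Such samples are used for retraining \citep{hentschel2018}, and exponential weights are used in conformal prediction, with a coverage gap that depends on the drift \citep{barber2023}. The sampling scheme is therefore not ours. To our knowledge its exact exchangeability and its optimality are new.

The closest earlier idea is due to \citet{mannor2007}. Their tracking forecast, an average that emphasizes recent outcomes, is weakly calibrated for every binary sequence, while their result for larger alphabets assumes a slowly changing state. Theorem~\ref{thm:exact} also exploits the one-dimensional nature of the binary case. It gives an identity of joint laws at every sample size, and Theorem~\ref{thm:three} shows that no design extends this identity to three regimes.

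\subsection{Windows of random length}

\citet{drucker2013} and \citet{qiao2019} predict the average of an arbitrary bounded sequence over a window of random dyadic length. The optimal squared error has order $1/\ln n$. Our design for $k\ge3$ borrows their random scale and their telescoping potential. A direct use of that argument gives a distance of order $1/\sqrt{\ln n}$. We reach $1/\ln n$ by a Haar expansion in which every term is a product of two small increments.

\section{Problem Setup and Notation}

Deployment takes place on day $0$, and training uses $m$ earlier days. Throughout, $N=m+1$.

\begin{assumption}[Sampling model]\label{ass:model}
The regime process $(Z_t)_{t\in\Z}$ is stationary with values in $\{0,\dots,k-1\}$. Given $Z$, the observations $\xi_t=(x_t,y_t)$ are independent with laws $P_{Z_t}$. The law of $Z$ and the laws $P_0,\dots,P_{k-1}$ are arbitrary and unknown. For $k=2$ we call state $0$ calm and state $1$ crisis.
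\end{assumption}

\begin{definition}[Design]
A \emph{design} is a random set $B=\{-s_1,\dots,-s_m\}$, independent of $(Z,\xi)$, with integer lags $1\le s_1<\dots<s_m$. It has \emph{history} $n$ if $s_m\le n$ almost surely. The training sample $S$ lists $(\xi_t)_{t\in B}$ in uniformly random order. The \emph{bag} is $B\cup\{0\}$. We write $B'$ for the set obtained from $B$ by replacing a uniformly chosen member with $0$. The \emph{shape} of a finite set of days is its class modulo translation.
\end{definition}

\begin{definition}[Random overwriting]
Assign each day an independent uniform slot in $\{1,\dots,m\}$. \emph{Random overwriting} is the design that holds, for each slot, the last day before $0$ assigned to it. In the version with history $n\ge m$, the slots start with days $-n,\dots,-n+m-1$, and each later day up to $-1$ overwrites its assigned slot.
\end{definition}

\begin{definition}[Risks]
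A \emph{loss statistic} is a measurable function $\psi(\xi;S)\ge0$ that is symmetric in the entries of $S$. An example is $\ell(f_S(x),y)$ for a symmetric learning rule $S\mapsto f_S$. Put
\[
 \Rfut(\psi)=\E\,\psi(\xi_0;S),\qquad
 \Rloo(\psi)=\frac1N\sum_{t\in B\cup\{0\}}\psi\bigl(\xi_t;(\xi_u)_{u\in (B\cup\{0\})\setminus\{t\}}\bigr).
\]
\end{definition}

Shifting the bag back by one day does not change its law, so a copy of $\Rloo$ can be computed before deployment. Our $\Rfut$ averages over the regime path, whereas \citet{poudel2026} conditions on a calm present.

\begin{definition}[Defect]\label{def:defect}
The \emph{defect} $\Delta$ is the total variation distance between the law of $(\xi_0,S)$ and the law of a uniformly random permutation of this vector. Equivalently,
\[
 \Delta=\sup_{0\le\psi\le1}\bigl|\Rfut(\psi)-\E\Rloo(\psi)\bigr| .
\]
A design is \emph{exact for $k$ regimes} if $\Delta=0$ in every model satisfying Assumption~\ref{ass:model}. We set $D_k(m,n)=\inf\sup\Delta$, where the infimum is over designs of size $m$ and history $n$, and the supremum is over these models.
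\end{definition}

The defect vanishes exactly when $(\xi_0,S)$ is exchangeable. By data processing it is largest when the observations reveal the regimes, so we may compute worst-case defects with $\xi_t=Z_t$.

\section{Theory}

We first treat two regimes and then turn to three or more. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The defect identity}

\begin{lemma}[Defect identity]\label{lem:id}
Let $k=2$ and $\xi_t=Z_t$. Let $J$, $J'$ and $K$ be the numbers of crisis days in $B$, in $B'$ and in the bag. Then $\Delta=\sum_{j=1}^m|e_j|$, where
\[
 e_j:=\Prob(Z_0=1,K=j)-\frac jN\,\Prob(K=j)
 =\frac mN\bigl[\Prob(J'\ge j)-\Prob(J\ge j)\bigr].
\]
\end{lemma}

The defect is thus $m/N$ times the Wasserstein distance between the laws of the crisis count before and after one overwrite. If an overwrite preserves the law of this count, the whole vector is exchangeable.

\subsection{Exact designs for two regimes}

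\begin{theorem}[Exact designs]\label{thm:exact}
For every $m\ge1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Random overwriting is exact for two regimes.
\item A design is exact for two regimes if and only if the shapes of $B$ and $B'$ have the same law.
\item The lag vector $(s_1,\dots,s_m)$ of every such design stochastically dominates that of random overwriting, in the coordinatewise order.
\end{enumerate}
\end{theorem}

The proof of (c) represents every exact design as an overwriting buffer that is fed on a random subsequence of days. Part (a) makes the usual consequences of exchangeability available without a correction term.

\begin{corollary}[Guarantees without mixing]\label{cor:uses}
With two regimes and random overwriting:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Leave-one-out validation is unbiased for the deployment risk of every symmetric learning rule.
\item Full conformal prediction at level $\alpha$ with a symmetric score \citep{vovk2005} misses $y_0$ with probability at most $\alpha$.
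\item If a class of VC dimension $d$ contains a classifier with zero risk in both regimes, the one-inclusion predictor \citep{haussler1994} errs on day $0$ with probability at most $d/N$.
\end{enumerate}
\end{corollary}

Parts (b) and (c) follow from (a) and the deterministic properties of the two methods. In any bag at most $\alpha N$ points have conformal $p$-value at most $\alpha$. In any realizable bag the one-inclusion predictor makes at most $d$ leave-one-out mistakes.

\subsection{Two regimes with finite history}

\begin{theorem}[Minimax defect, two regimes]\label{thm:two}
For all $n\ge m\ge2$,
\[
 \frac{m}{60n}\Bigl(1-\frac1m\Bigr)^n\ \le\ D_2(m,n)\ \le\ \Bigl(1-\frac1m\Bigr)^{n-m+1}\ \le\ e\Bigl(1-\frac1m\Bigr)^n .
\]
Random overwriting with history $n$ satisfies the upper bound.
\end{theorem}

The shortest history that permits defect $\varepsilon$ is therefore
\[
 (1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\bigl(m/(m-1)\bigr)}\qquad(\varepsilon\to0),
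\]
uniformly in $m\ge2$. For example, one year of training days drawn from eight years of history has defect below $e^{-7}<0.001$, however rare or persistent crises are.

\subsection{Three or more regimes}

With two regimes the composition of the buffer moves along a line, and stationarity forces it to cross each level equally often in both directions. With three regimes it moves in a triangle, where it can circulate. No design removes this circulation at all time scales.

\begin{theorem}[Minimax defect, $k\ge3$]\label{thm:three}
Let $k\ge3$ and $n\ge m\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have
\[
 D_k(m,n)\ \ge\ \frac{\ln k}{56\ln(24kn)} .
\]
No design is exact for $k$ regimes, even with unlimited history. Both statements remain true if $Z$ is restricted to Markov chains with positive transition probabilities.
\item There is an absolute constant $C$ such that, for $n\ge N^8$ and $\kappa=\ln k/\ln n$,
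\[
 D_k(m,n)\ \le\ C\sqrt{\kappa\ln(1+m\kappa)}\ \le\ C\sqrt m\,\kappa .
\]
\end{enumerate}
\end{theorem}

The design in (b) does not depend on $k$. With $L=\lfloor\frac12\log_2n\rfloor$, it draws $j$ uniformly from $\{L+1,\dots,2L\}$ and then draws $m$ lags without replacement from $\{1,\dots,2^j-1\}$. For fixed $m$ the two bounds match in both $k$ and $n$. The history needed for a small defect $\varepsilon$ is then $k^{\Theta(1/\varepsilon)}$, with constants that may depend on $m$.

\subsection{The multiplicative cost of additional regimes}

A small additive error is expensive when $k\ge3$. Guarantees that hold in every bag are cheaper to preserve.

\begin{theorem}[Sharp inflation factor]\label{thm:factor}
Use random overwriting with unlimited history, and let $\psi$ be a loss statistic with $\Rloo(\psi)\le\alpha$ almost surely. Then
\[
 \Rfut(\psi)\le c_k\,\alpha,\qquad c_1=c_2=1,\qquad c_k=k\quad(k\ge3).
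\]
For each $k$, no smaller constant is valid for all $m$, all models and all $\psi$.
\end{theorem}

In particular, parts (b) and (c) of Corollary~\ref{cor:uses} hold for $k$ regimes with bounds $k\alpha$ and $kd/N$. Sharpness is asserted for the class of all loss statistics, not for these two examples separately.

\section{Closed-Form Illustration}

In the persistent Markov model of \citet{poudel2026}, the exchangeable law of Theorem~\ref{thm:exact} is explicit.

\begin{proposition}[A common random composition]\label{prop:beta}
Let $Z$ be a stationary two-state Markov chain with $p_{01},p_{10}>0$ and $\lambda=1-p_{01}-p_{10}>0$. Under random overwriting, $(\xi_0,S)$ has the law of $N$ conditionally independent draws from $(1-\Theta)P_0+\Theta P_1$, where
\[
 \Theta\sim\mathrm{Beta}\bigl(mp_{01}/\lambda,\ mp_{10}/\lambda\bigr).
\]
\end{proposition}

Training and deployment thus share one random crisis fraction, and no transition probability has to be estimated to achieve this. The Beta law is a discrete counterpart of the law of an exponentially smoothed telegraph signal \citep{wonham1958}.

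The sliding window $s_i=i$ is not even asymptotically exact in this model. Take $p_{01}=p_{10}=1/m$ and $y_t=Z_t$, and let $\psi$ be the fraction of training labels that differ from the test label. Days at distance $vm$ disagree with probability tending to $(1-e^{-2v})/2$. For the sliding window, $v$ has limiting density $1$ on $[0,1]$ in $\Rfut$, and density $2(1-v)$ in $\E\Rloo$. For random overwriting both quantities equal $2\E[\Theta(1-\Theta)]$, and $\Theta$ becomes uniform. Table~\ref{tab:example} gives the limits.

\begin{table}[ht]
\centering
\caption{Exact limits as $m\to\infty$ when $p_{01}=p_{10}=1/m$.}\label{tab:example}
\begin{tabular}{lccc}
\toprule
Design & $\Rfut$ & $\E\Rloo$ & Difference\\
\midrule
Sliding window & $(1+e^{-2})/4\approx0.284$ & $(1-e^{-2})/4\approx0.216$ & $e^{-2}/2$\\
Random overwriting & $1/3$ & $1/3$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

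Exchangeability makes a risk estimate unbiased, but it does not make the risk small. Random overwriting keeps older data than a sliding window of the same size, and in Table~\ref{tab:example} this raises the risk. Theorem~\ref{thm:exact}(c) shows that no exact design can use fresher data.

Our guarantees average over the regime path. They do not control the loss on the first day of a crisis, so they are consistent with the lower bound of \citet{poudel2026} for purely calm training. \citet{han2026} show on financial data that the gap between aggregate and stress-period coverage can be large.

Some quantitative questions remain. The bounds in Theorem~\ref{thm:two} differ by a factor of order $n/m$. Its lower bound uses periodic processes, so it does not settle the rate for two-state Markov chains alone. For $k\ge3$ we have not determined the dependence on $m$. Designs that select days by looking at the data are outside our lower bounds.

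\section{Conclusion}

With two hidden regimes, a training sample chosen blindly can be exactly exchangeable with the deployment day, and a finite history costs only an exponentially small error. With three or more regimes, the best possible error for a fixed sample size decays like $\ln k/\ln n$. For the design of training samples, the two-state assumption is therefore a substantive one.

\appendix
\section{Proofs}\label{app:proofs}

When computing defects we take $\xi_t=Z_t$, as explained after Definition~\ref{def:defect}. We use three standard facts.
\begin{itemize}[leftmargin=3em]
\item[(F1)] The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\|p-q\|_1\le2h(p,q)$, $h^2(p,q)\le\mathrm{KL}(p\|q)$ and $\dTV(p^{\otimes m},q^{\otimes m})\le\sqrt m\,h(p,q)$. Its square is jointly convex.
\item[(F2)] If $\bar p$ is the average of probability vectors $p_v$, then the average of $\mathrm{KL}(p_v\|\bar p)$ equals the entropy of $\bar p$ minus the average entropy of the $p_v$.
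\item[(F3)] A Poisson variable with integer mean $k$ has median $k$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:id} (defect identity)}
\begin{proof}
\textbf{Step 1 (reduce to counts).} Consider the two laws in Definition~\ref{def:defect}. Under each of them, given $K$ and the first coordinate, the remaining coordinates are uniformly arranged. The event that $K=j$ and the first coordinate is $1$ has probability $\Prob(Z_0=1,K=j)$ under the first law and $(j/N)\Prob(K=j)$ under the second. The difference is $e_j$, and for first coordinate $0$ it is $-e_j$. It vanishes for $j=0$ and $j=N$. Hence $\Delta=\sum_{j=1}^m|e_j|$.

\textbf{Step 2 (remove one day from the bag).} The set $B$ is the bag without day $0$, and $B'$ is the bag without a uniform member of $B$. Therefore
\begin{align*}
 \Prob(J\ge j)&=\Prob(K\ge j)-\Prob(Z_0=1,K=j),\\
 \Prob(J'\ge j)&=\Prob(K\ge j)-\E\Bigl[\one[K=j]\,\frac{j-Z_0}{m}\Bigr].
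\end{align*}
Subtracting the first line from the second gives $(N/m)e_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (exact designs)}
\begin{proof}
\textbf{Step 1 (sufficiency).} By stationarity, the law of the number of crisis days in a fixed set depends only on its shape. The design is independent of $Z$. So if the shapes of $B$ and $B'$ have the same law, then so do $J$ and $J'$, and Lemma~\ref{lem:id} gives $\Delta=0$.

\textbf{Step 2 (random overwriting).} Here $B'$ has the law of the buffer after day $0$ has overwritten its slot. The slot assignments are i.i.d., so this is the law of $B+1$. Step 1 proves (a).

\textbf{Step 3 (necessity).} Suppose that the design is exact, and let $\nu$ be the difference between the laws of the shapes of $B$ and $B'$. For a shape $A$ of size $m$, put $p_Z(A)=\Prob(Z_t=1\text{ for all }t\in A)$. The equation $e_m=0$ says that
\[
 \sum_A\nu(A)\,p_Z(A)=0\qquad\text{for every stationary binary }Z .
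\]
Fix a set $A_0$ of size $m$, and let $Z$ be the indicator of $A_0+M\Z$, shifted uniformly modulo $M$. Then $Mp_Z(A)$ counts the translates of $A$, modulo $M$, that lie in $A_0+M\Z$. This count is at most $m$. Once $M>\operatorname{diam}A+\operatorname{diam}A_0$, it is $1$ if $A$ is the shape of $A_0$ and $0$ otherwise. Multiplying the equation by $M$ and using dominated convergence gives $\nu(A_0)=0$. This proves (b).

\textbf{Step 4 (domination).} Given an exact design, start from a set $B_0$ with the law of $B$. Given $B_i$, draw $g\ge1$ from the conditional law of $s_1$ given that $B$ has the shape of $B_i$, and put $t_i=\max B_i+g$. Obtain $B_{i+1}$ by replacing an independently and uniformly chosen member of $B_i$ with $t_i$. The set $B$ is determined by its shape and $s_1$. Thus (b) and induction show that $B_i-t_i$ has the law of $B$ for every $i$.

Since $\max B_{i+1}=t_i$, the days $t_0,t_1,\dots$ increase strictly. Relabel the members of $B_0$ and the days $t_0,\dots,t_i$, in order, by consecutive integers ending at $0$. This does not increase any lag, and it turns $B_i$ into random overwriting with history $m+i$. As $i\to\infty$ that design converges in total variation to the version with unlimited history, because the two agree once every slot has been overwritten. This proves (c).
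\end{proof}

\subsection{Proof of Theorem~\ref{thm:two} (two regimes, finite history)}
\begin{proof}
Write $\rho=1-1/m$.

\textbf{Step 1 (upper bound).} Start two buffers from $\{-n,\dots,-n+m-1\}$ and feed both the $n-m+1$ days $-n+m,\dots,0$. The first always overwrites at random, so it ends with the law of $B'$. The second discards day $-n$ at its first step and overwrites at random afterwards, so it ends with the law of $B+1$.

After the first step the buffers agree with probability $1/m$, and otherwise they differ in one member. Pair their common members, pair the two remaining members, and from then on discard paired members. Each further step removes the difference with probability $1/m$. The final crisis counts have the laws of $J'$ and $J$, and their expected absolute difference is at most $\rho^{n-m+1}$. This bounds $\sum_j|\Prob(J'\ge j)-\Prob(J\ge j)|$, so Lemma~\ref{lem:id} gives $\Delta\le\rho^{n-m+1}$. Finally, $\rho^{-(m-1)}\le e$.

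\textbf{Step 2 (test processes).} Fix a design with history $n$ and worst-case defect $\varepsilon$. Put $s_0=0$, $g_j=s_j-s_{j-1}\ge1$ and $\sigma=s_m=\sum_jg_j$. For an integer $0\le\ell\le n$, let $Z^{(\ell)}$ repeat $\ell$ crisis days followed by $2n-\ell$ calm days, with a uniform phase. For each of these processes $\sum_j|e_j|\le\varepsilon$.

\textbf{Step 3 (the oldest lag has a large mean).} Under $Z^{(n)}$ exactly one switch occurs between days $-n$ and $0$, and each position and direction has probability $1/(2n)$. For $1\le j\le m$, the event $\{Z_0=1,K=j\}$ means a switch into crisis in the $j$th gap. The event $\{Z_0=0,K=j\}$ means a switch out of crisis in the $(N-j)$th gap. Hence
\[
 2n\,e_j=\Bigl(1-\frac jN\Bigr)\E g_j-\frac jN\,\E g_{N-j}.
\]
Let $r=1+2n\varepsilon$ and $\phi(j)=\min\{1,r/j\}$, and suppose that $r\le N$. Multiply by $\phi(j)$ and sum. Using $g_j\ge1$, $j\phi(j)\le r$ and $\sum_{j=1}^N\phi(j)\ge\int_1^N\phi=r-1+r\ln(N/r)$, we get
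\[
 r-1\ \ge\ \sum_{j=1}^N\phi(j)\Bigl(1-\frac jN\Bigr)-\frac rN\,\E\sigma
 \ \ge\ r\ln\frac Nr-1-\frac rN\,\E\sigma .
\]
Therefore
\begin{equation}\label{eq:mean}
 \E\sigma\ \ge\ N\ln\frac{N}{er},
\end{equation}
and this is trivially true when $r>N$.

\textbf{Step 4 (its tail cannot decay too fast).} Under $Z^{(\ell)}$ the window $[-n,0]$ meets at most one crisis block. So if $K=m$, the only calm day in the bag is $0$ or $-\sigma$. A subset of the window with diameter $x$ lies in a crisis block with probability $(\ell-x)_+/(2n)$. Writing $|\cdot|$ for length, we obtain
\[
 2n\,\Prob(Z_0=0,K=m)=\E\bigl[(\ell-\sigma+g_1)_+-(\ell-\sigma)_+\bigr]
 =\E\bigl|(\sigma-g_1,\sigma]\cap(0,\ell]\bigr| .
\]
The same formula holds for $\Prob(Z_0=1,K=m)$ with $g_m$ in place of $g_1$. Thus
\[
 2nN\,e_m=\E\bigl|(\sigma-g_m,\sigma]\cap(0,\ell]\bigr|-m\,\E\bigl|(\sigma-g_1,\sigma]\cap(0,\ell]\bigr| .
\]
Take the difference of these identities for $\ell$ and for $n$. With $\eta=4nN\varepsilon$, this gives
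\[
 m\,\E\bigl|(\sigma-g_1,\sigma]\cap(\ell,n]\bigr|\ \le\ \E\bigl|(\sigma-g_m,\sigma]\cap(\ell,n]\bigr|+\eta .
\]
Let $V(\ell)=\E(\sigma-\ell)_+$. The left side is at least $m\Prob(\sigma>\ell)=m[V(\ell)-V(\ell+1)]$, and the right side is at most $V(\ell)+\eta$. Hence $V(\ell+1)+\eta\ge\rho\,[V(\ell)+\eta]$. Since $V(n)=0$, iteration yields
\begin{equation}\label{eq:tail}
 4nN\varepsilon\ \ge\ \rho^{\,n-\ell}\,V(\ell)\qquad(0\le\ell\le n).
\end{equation}

\textbf{Step 5 (combine).} Note that $\rho\le e^{-1/N}$. If $2n\varepsilon\ge1$, then $r\le4n\varepsilon$. In this case \eqref{eq:mean} and $\sigma\le n$ give
\[
 \varepsilon\ge\frac{N}{4en}e^{-n/N}\ge\frac{m}{4en}\rho^n .
\]
Otherwise $r\le2$. Take $\ell=\lfloor\E\sigma\rfloor-m$, which is nonnegative because $\sigma\ge m$. Then $V(\ell)\ge m$, and \eqref{eq:mean} gives $\rho^{-\ell}\ge e^{\E\sigma/N-1}\ge N/(2e^2)$. By \eqref{eq:tail}, $\varepsilon\ge m\rho^n/(8e^2n)$. Since $8e^2<60$, the lower bound follows in both cases.
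\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}(a) (lower bound for $k\ge3$)}
\begin{proof}
\textbf{Step 1 (cyclic chains).} For $q>0$, take the stationary continuous-time chain on $\Z/k\Z$ that jumps by $+1$ at rate $q$, and observe it at integer times. All its transition probabilities are positive. Define a $k$-periodic function by $\varphi(0)=0$ and $\varphi(x)=1-2x/k$ for $1\le x<k$. It is odd and bounded by $1$. Put $f(u)=\E\varphi(\Poi(u))$.

Let $s$ be the lag of the first entry of $S$, and let $\Delta_q$ be the defect for this chain. Apply $\varphi$ to the first coordinate minus the second. The mean is $\E f(qs)$ under the law of $(\xi_0,S)$ and zero under any exchangeable law. Hence
\begin{equation}\label{eq:odd}
 \E f(qs)\le2\Delta_q .
\end{equation}

\textbf{Step 2 (integrate over the speed).} For $v>0$, termwise integration gives
\[
 I(v):=\int_0^v f(u)\,\frac{du}u=\sum_{x\ge1}\varphi(x)\,\frac{\Prob(\Poi(v)\ge x)}{x}.
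\]
The coefficients of $\varphi(x)$ are at most $1$ and decrease in $x$. The partial sums of $\varphi$ are bounded, so $I$ is bounded by Abel summation. Also $|f(u)|\le u$, so $|I(v)|\le v$.

In each period, pair the residue $x$ with $k-x$ for $1\le x<k/2$. Every pair contributes a nonnegative amount. For $v\ge k$, keeping only the first period and using (F3) gives
\[
 I(v)\ \ge\ \frac12\sum_{1\le x<k/2}\varphi(x)\Bigl(\frac1x-\frac1{k-x}\Bigr)=\frac{\beta_k}2,
 \qquad \beta_k:=\sum_{x=1}^{k-1}\Bigl(\frac1x-\frac2k\Bigr).
\]
We have $\beta_3=1/6$ and $\beta_{k+1}-\beta_k=(k-1)/(k(k+1))\ge1/(2k)$. Hence $\beta_k\ge\max\{1/6,(\ln k)/7\}$.

\textbf{Step 3 (choose a speed).} For every $1\le s\le n$,
\[
 \int_{1/(24n)}^{k}f(qs)\,\frac{dq}q=I(ks)-I\Bigl(\frac s{24n}\Bigr)\ \ge\ \frac{\beta_k}2-\frac1{24}\ \ge\ \frac{\beta_k}4 .
\]
Averaging over $s$ and using \eqref{eq:odd} gives $2\ln(24kn)\sup_q\Delta_q\ge\beta_k/4$. This is the stated bound.

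With unlimited history, exactness would imply $\E[I(ks)-I(q_0s)]\le0$ for all $0<q_0<k$. As $q_0\to0$, bounded convergence shows that the left side tends to $\E I(ks)\ge\beta_k/2$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}(b) (upper bound for $k\ge3$)}
\begin{proof}
Use the design described after the theorem, and put $\gamma=(\ln k)/L$. Then $\kappa\le\gamma\le2\kappa$. We may assume $\gamma\le1$, since the bound is otherwise trivial. The symbol $\lesssim$ hides absolute constants.

\textbf{Step 1 (notation).} Identify each regime with a unit vector in $\mathbb R^k$. Let $(TX)_t=X_{t-1}$, and for $i\ge0$ define
\[
 A_i=2^{-i}\sum_{u=0}^{2^i-1}T^u,\qquad
 Q_i=A_i-A_{i+1}=\tfrac12\bigl(1-T^{2^i}\bigr)A_i,\qquad W^i=A_iZ .
\]
Set $Q_i=0$ for $i<0$. For processes that are jointly stationary given the random scale $j$, write
\[
 \langle X,Y\rangle=\E[X_0\cdot Y_0],\qquad
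 \|X\|=\bigl(\E\|X_0\|_1^2\bigr)^{1/2},\qquad
 \|Y\|_*=\bigl(\E\|Y_0\|_\infty^2\bigr)^{1/2},
\]
where the expectation includes $j$. Then $|\langle X,Y\rangle|\le\|X\|\,\|Y\|_*$. Shifts and averages of shifts do not increase either norm, even if they depend on $j$.

\textbf{Step 2 (compare with an exchangeable law).} Replace the lags by $m$ independent uniform draws from $\{0,\dots,2^j-1\}$. Conditioned on being distinct and nonzero, these have the original law. The replacement therefore costs at most $N^22^{-j}\le n^{-1/4}$ in total variation. Given $Z$ and $j$, the training regimes are now i.i.d.\ with law $W^j_0$. If the first coordinate is also drawn independently from $W^j_0$, the vector is exchangeable.

For a test function $\psi$ with values in $[0,1]$, let $F_a(w)$ be the mean of $\psi(a;\cdot)$ under $w^{\otimes m}$, and put $G_t=(F_a(W^j_t))_a$. Redrawing the first coordinate changes the mean of $\psi$ by $\langle Z-W^j,G\rangle$, up to sign. The defect is at most twice the distance to any exchangeable law, so
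\begin{equation}\label{eq:reduce}
 \Delta\le2n^{-1/4}+2\sup_\psi\bigl|\langle Z-W^j,G\rangle\bigr| .
\end{equation}
We have $\|G\|_*\le1$, and (F1) gives $\|F(w)-F(w')\|_\infty\le\sqrt m\,h(w,w')$.

\textbf{Step 3 (entropy increments).} Let $\Phi_i$ be the expected entropy of $W^i_0$, with $\Phi_i=0$ for $i<0$. By concavity, $\Phi_i$ is nondecreasing and lies in $[0,\ln k]$. Telescoping over the $L$ values of $j$ gives, for fixed integers $a\le a'$,
\begin{equation}\label{eq:tele}
 \E[\Phi_{j+a'}-\Phi_{j+a}]\le(a'-a)\gamma .
\end{equation}
Next, fix $0\le i\le l$ and a multiple $u$ of $2^i$ with $0\le u\le2^l$. We claim that
\begin{equation}\label{eq:hell}
 \E h^2(W^i_0,W^i_{-u})\le8(\Phi_{l+1}-\Phi_i).
\end{equation}
Put $M=2^{l-i}$ and $p_v=W^i_{-v2^i}$ for $0\le v<2M$. The average of these vectors is $\bar p=W^{l+1}_0$. By (F1) and (F2), $\sum_v\E h^2(p_v,\bar p)\le2M(\Phi_{l+1}-\Phi_i)$. For each $v<M$, stationarity and the triangle inequality bound the left side of \eqref{eq:hell} by $2\E h^2(p_v,\bar p)+2\E h^2(p_{v+u/2^i},\bar p)$. Averaging over $v<M$ proves the claim.

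\textbf{Step 4 (split the scales).} Fix an integer $0\le b\le L+1$ and write
\[
 Z-W^j=(W^{j-b}-W^j)+X,\qquad X=(1-A_{j-b})Z=\sum_{l<j-b}Q_lZ .
\]
The vector $W^j_0$ is the average of $W^{j-b}_{-u}$ over the multiples $u$ of $2^{j-b}$ in $[0,2^j)$. So \eqref{eq:tele} and \eqref{eq:hell} give $\|W^{j-b}-W^j\|^2\le32(b+1)\gamma$. This difference is zero when $b=0$. In all cases,
\begin{equation}\label{eq:near}
 |\langle W^{j-b}-W^j,G\rangle|\lesssim\sqrt{b\gamma}.
\end{equation}

For the other term, use $A_{i+1}=\frac12(1+T^{2^i})A_i$. Conditionally on $j$, stationarity gives
\[
 \langle A_iX,A_iG\rangle=\langle A_{i+1}X,A_{i+1}G\rangle+\langle Q_iX,Q_iG\rangle .
\]
Moreover $A_iX\to0$ uniformly as $i\to\infty$, because $\|(A_i(1-T^u)Z)_0\|_1\le2u2^{-i}$. Summing over $i$ and writing $i=j+r$, we obtain
\begin{equation}\label{eq:haar}
 \langle X,G\rangle=\sum_{r\in\Z}\langle Q_{j+r}X,Q_{j+r}G\rangle .
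\end{equation}
In the next two steps $r$ is fixed and $i=j+r$. Values of $j$ that make an index negative contribute zero.

\textbf{Step 5 (increments of $G$).} By Step 2, $\|Q_iG\|_*^2\le m\,\E h^2(W^j_0,W^j_{-2^i})$. For $r\ge0$ the expectation is at most $8(r+1)\gamma$, by \eqref{eq:tele} and \eqref{eq:hell}. For $r<0$ the two windows share all but one block of length $2^i$. Convexity then gives
\[
 h^2(W^j_0,W^j_{-2^i})\le2^r\,h^2(W^i_0,W^i_{-2^j}),
\]
so the expectation is at most $2^r\cdot8(|r|+1)\gamma$. In both cases,
\[
 \|Q_{j+r}G\|_*\lesssim\sqrt{m\gamma}\;2^{r/4}.
\]

\textbf{Step 6 (increments of $X$).} By (F1), \eqref{eq:tele} and \eqref{eq:hell}, we always have $\|Q_iX\|\le2\|Q_iZ\|\lesssim\sqrt\gamma$. For $l=i-d$ with $d\ge1$, the identity $(1-T^{2^l})A_i=2^{-d}(1-T^{2^i})A_l$ gives
\[
 Q_iQ_l=2^{-d-2}\bigl(1-T^{2^i}\bigr)^2A_l^2 .
\]
Hence
\[
 \|Q_iQ_lZ\|\le2^{-d-1}\bigl\|(1-T^{2^i})W^l\bigr\|\le2^{-d}\sqrt{8(d+1)\gamma}.
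\]
If $r+b\ge0$, the sum defining $X$ involves only $d>r+b$. Summing over these $d$ and combining the two bounds gives
\[
 \|Q_{j+r}X\|\lesssim\sqrt\gamma\,\min\{1,2^{-(r+b)/2}\}.
\]

\textbf{Step 7 (sum and optimize).} Insert Steps 5 and 6 into \eqref{eq:haar}. The resulting series is geometric on both sides of $r=-b$, so $|\langle X,G\rangle|\lesssim\gamma\sqrt m\,2^{-b/4}$. With \eqref{eq:reduce} and \eqref{eq:near},
\[
 \Delta\lesssim n^{-1/4}+\sqrt{b\gamma}+\gamma\sqrt m\,2^{-b/4}.
\]
If $m\gamma\le1$, take $b=0$. Otherwise take $b=\lceil2\log_2(m\gamma)\rceil$, which is at most $L+1$ because $L+1\ge4\log_2N$. In both cases the last two terms are $\lesssim\sqrt{\gamma\ln(1+m\gamma)}$. The first term satisfies $n^{-1/4}\lesssim\gamma\lesssim\sqrt{\gamma\ln(1+m\gamma)}$. Since $\gamma\le2\kappa$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor} (inflation factor)}
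\begin{proof}
For $k\le2$ the bound follows from Theorem~\ref{thm:exact}, and a constant $\psi$ attains it. Let $k\ge3$, and let $K^a$ be the number of days of regime $a$ in the bag.

\textbf{Step 1 (upper bound).} Condition on $Z$ and $B$. The observations of regime $Z_0$ in the bag are i.i.d.\ and independent of the others, so their leave-one-out terms have equal conditional means. All terms are nonnegative, and their sum is at most $\alpha N$. Hence $\E[\psi(\xi_0;S)\mid Z,B]\le\alpha N/K^{Z_0}$.

Apply Theorem~\ref{thm:exact}(a) to the stationary binary process $\one[Z_t=a]$. It gives $\Prob(Z_0=a\mid K^a)=K^a/N$. Therefore, with $0/0=0$,
\[
 \Rfut(\psi)\le\alpha\sum_a\E\Bigl[\frac{N\,\one[Z_0=a]}{K^a}\Bigr]=\alpha\sum_a\Prob(K^a\ge1)\le k\alpha .
\]

\textbf{Step 2 (a rotating environment).} Let $\xi_t=Z_t=\lfloor\theta+t/m\rfloor\bmod k$, with $\theta$ uniform on $[0,k)$. Condition on $\theta=a+u$, where $a=Z_0$ and $0<u<1$. With $\rho=1-1/m$, day $-s$ belongs to $B$ with probability $\rho^{s-1}$. For $s<s'$, both days belong to $B$ with probability
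\[
 \rho^{s'-s}(1-2/m)^{s-1}\le\rho^{s-1}\rho^{s'-1}.
\]
So each count has conditional variance at most $m$. As $m\to\infty$, the vector $(K^c/N)_c$ therefore converges in probability to the vector $w$ with
\[
 w_c=\int_0^\infty e^{-v}\,\one\bigl[\lfloor\theta-v\rfloor\equiv c \bmod k\bigr]\,dv .
\]
With $\zeta=(1-e^{-1})/(1-e^{-k})$ and indices modulo $k$,
\[
 e^uw_{a-i}=\zeta e^{1-i}\quad(1\le i<k),\qquad e^uw_a=e^u-1+\zeta e^{1-k}.
\]
As $u$ runs from $0$ to $1$, the last expression increases strictly from $\zeta e^{1-k}$ to $\zeta e$.

\textbf{Step 3 (the unordered bag reveals the current regime).} For $0<u<1$, these formulas show that $w_c/w_{c-1}\ne e$ exactly when $c\in\{a,a+1\}$. Since $k\ge3$, this pair determines $a$. At $u=0$ or $u=1$ only one ratio differs from $e$. So the open arc traced by $w$ in regime $a$ is disjoint from the closed arcs of the other regimes. Let $\widehat a$ be the index of the closed arc nearest to $(K^c/N)_c$, with ties broken by a fixed rule. For almost every $\theta$, the conditional probability that $\widehat a=Z_0$ tends to $1$.

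\textbf{Step 4 (sharpness).} Put $\psi(z;S)=\one[z=\widehat a]/K^{\widehat a}$, where $\widehat a$ and the counts are computed from the unordered collection $(z,S)$. Then $\Rloo(\psi)\le1/N$ in every bag. By Fatou's lemma,
\[
 \liminf_{m\to\infty}N\Rfut(\psi)\ \ge\ \int_0^1\frac{e^u\,du}{e^u-1+\zeta e^{1-k}}=\ln\frac{\zeta e}{\zeta e^{1-k}}=k .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:beta} (random composition)}
\begin{proof}
\textbf{Step 1 (a moment recursion).} By Theorem~\ref{thm:exact} the $N$ regimes are exchangeable. Let $M_j$ be the probability that $j$ specified coordinates all equal $1$. For $0\le j\le m$, let $I$ be a uniform $j$-subset of $B$. The Markov property gives
\[
 M_{j+1}=\E\Bigl[(p_{01}+\lambda Z_{-1})\prod_{t\in I}Z_t\Bigr].
\]
Day $-1$ always belongs to $B$, and it belongs to $I$ with probability $j/m$. Whether or not it does, $I\setminus\{-1\}$ is a uniform subset, of the corresponding size, of the previous day's buffer. That buffer is exchangeable with day $-1$. Hence
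\[
 M_{j+1}=p_{01}M_j+\lambda\Bigl[\frac jmM_j+\Bigl(1-\frac jm\Bigr)M_{j+1}\Bigr].
\]

\textbf{Step 2 (identify the law).} Solving the recursion gives
\[
 M_{j+1}=M_j\,\frac{mp_{01}/\lambda+j}{m(p_{01}+p_{10})/\lambda+j},\qquad M_0=1 .
\]
These are the moments of the stated Beta law. By inclusion and exclusion, $M_0,\dots,M_N$ determine the law of an exchangeable binary vector of length $N$. The regimes therefore have the law of conditionally independent Bernoulli$(\Theta)$ variables, and Assumption~\ref{ass:model} gives the claim for the observations.
\end{proof}

\end{document}
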